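\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathbb X}
\newcommand{\NE}{\mathbb{NE}(\mathcal F)}
\newcommand{\St}{\mathcal S}
\newcommand{\Di}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Time Delays in Strategy Revision Can Stabilize Imitation in Contractive Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study population games in which an agent that revises its strategy leaves the game for a transition period. Such delays are known to cause oscillation, and the existing remedy is to lower the revision rate. We show that under a classical protocol, imitation driven by dissatisfaction, they produce convergence instead. Suppose that payoffs depend on the strategy shares among the agents in the game, that every strategy is initially in use, and that the delay is drawn, independently of the old and new strategies, from a distribution with finite mean. If this distribution is non-arithmetic, then the shares converge to a Nash equilibrium in every continuous contractive game and at every fixed revision rate. When dissatisfaction is measured against the best current payoff, the mass in transition also vanishes. The result covers zero-sum games, where the same protocol can cycle forever without delay, and it fails for every arithmetic distribution. The proof rests on a passivity identity that holds regardless of the length of the delays. Conversely, for a single population with a deterministic delay, a protocol can be passive at all rates only if its revising agents, in aggregate, copy the current shares regardless of the payoffs.
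\end{abstract}

\section{Introduction}
Consider a large population of agents that repeatedly revise their strategies in response to payoffs. In many engineering applications a revision takes time. A robot that changes its task must travel, and it does no work until it arrives \cite{berman,pzl}. Park \cite{park} introduced this feature into the population game formalism \cite{sandholm}. That work shows by simulation that the Smith dynamics can oscillate under transition delays in contractive games, where they converge without delay. It restores convergence with an algorithm that repeatedly lowers the revision rate, using the population state, the delays, and a bound on the derivative of the payoff function.

This leaves open whether the slowdown is needed. The appeal of passivity methods in population games \cite{fox,pms} is that one learning rule works in all contractive games, at any rate and without knowledge of the game. We ask whether any rule keeps this property when revision takes time.

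As our main contribution, we show that one does. A dissatisfied agent leaves the game and adopts the strategy of a randomly sampled agent, without looking at that agent's payoff \cite{bw}. Payoffs then affect only the departures, which take effect immediately, and the arrivals are an unbiased sample of the past population. Without delay this protocol generates the replicator dynamics, which cycle in zero-sum games with an interior equilibrium \cite{hs,mpp}. We prove that the mixing of returning agents with active ones supplies the missing dissipation.

Our results differ from earlier work in three respects. \textbf{(i)} The works \cite{pl,aps} treat delays in the payoffs. These are harmful: payoff latency destroys the finite regret of the replicator dynamics \cite{aps}, whereas the transition delays studied here preserve it. \textbf{(ii)} Higher-order learning rules obtain convergence by adding designed filters \cite{gp,gadjov,ags}. For instance, \cite{ags} proves local convergence of higher-order replicator dynamics in contractive games, and global convergence for symmetric matrix games. Our agents have no memory, and our convergence result is global and needs neither smoothness nor a unique or interior equilibrium. \textbf{(iii)} The stabilizing mechanism is known at the level of linearization. Travel times and quiescent phases can damp predator--prey cycles \cite{neubert,hadeler}, the resulting term has the form of delayed feedback control \cite{pyragas}, and a maturation delay preserves stability in two-strategy replicator dynamics \cite{am}. To our knowledge, the global theorem and its converse are new.

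The main results are as follows. Except where noted, payoffs depend on the strategy shares among active agents, all strategies are initially in use, and each population has one delay distribution with finite mean.
\begin{itemize}
\item The protocol is passive for every such distribution and every revision rate (Theorem~\ref{th:passive}).
\item For non-arithmetic distributions, the shares converge to a Nash equilibrium in every continuous contractive game at every fixed rate. No arithmetic distribution has this property (Theorem~\ref{th:main}).
\item Weighted time averages have equilibrium error $O(1/T)$, with no Lipschitz constant in the bound. For bounded non-arithmetic delays and a regular interior equilibrium, we also bound the speed of the trajectory itself (Theorem~\ref{th:speed}).
\item For one population with a deterministic delay, payoff-blind imitation is necessary for passivity (Theorem~\ref{th:converse}).
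\end{itemize}
Our setting does not contain that of \cite{park}, which allows pair-dependent delays and payoffs that depend on absolute masses. Remarks~\ref{rem:pad} and~\ref{rem:matrix} and Corollary~\ref{cor:mass} explain how far our results apply there.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:protocol} presents the protocol and the results, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusions} lists open questions. All proofs are in the Appendix.

\paragraph*{Notation} We write $[a]_+=\max\{a,0\}$, and $x_J=\sum_{j\in J}x_j$ for an index set $J$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

\section{Problem Description}\label{sec:problem}
\subsection{Population Games and Evolutionary Dynamics}
There are $N\ge1$ populations of unit mass. Their strategy sets $I_1,\dots,I_N$ partition $\{1,\dots,n\}$. The set of strategy shares is
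\[
\X=\{w\in\mathbb R_+^n \mid w_{I_k}=1,\ k=1,\dots,N\},
\]
and $T\X$ is its tangent space. A game is a continuous map $\F:\X\to\mathbb R^n$. Given shares $w$ and a payoff vector $p$, the average and excess payoffs are
\[
\bar p_k=\textstyle\sum_{i\in I_k}w_ip_i,\qquad \hat p_i=p_i-\bar p_k\quad(i\in I_k).
\]
We write $\hat\F_i(w)$ for $\hat p_i$ when $p=\F(w)$.

\begin{definition}[Contractive Game]
$\F$ is \textit{contractive} if $(w-v)^T(\F(w)-\F(v))\le0$ for all $w,v\in\X$.
\end{definition}

\begin{definition}[Nash Equilibrium]
The set $\NE$ consists of all $u\in\X$ with $(v-u)^T\F(u)\le0$ for all $v\in\X$. Equivalently, $\hat\F_i(u)\le0$ for all $i$.
\end{definition}

The set $\NE$ is nonempty. If $\F$ is contractive, Minty's lemma \cite{fp} states that
\begin{equation}\label{eq:minty}
u\in\NE\iff (v-u)^T\F(v)\le0\quad\forall v\in\X .
\end{equation}
In particular, $\NE$ is then convex. Contractive games include concave potential games and, with $N=2$, all finite two-player zero-sum games.

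\begin{example}\label{ex:rps}
The Rock-Paper-Scissors (RPS) game has $N=1$ and
\[
\F(w)=Aw,\qquad A=\begin{pmatrix}0&-a&b\\ b&0&-a\\ -a&b&0\end{pmatrix},\qquad a,b>0 .
\]
Its equilibrium is $(1/3,1/3,1/3)$. It is contractive for $b\ge a$ and zero-sum for $b=a$.
\end{example}

A revision protocol is a family of functions $\rho_{ij}(w,p)\ge0$, indexed by pairs of strategies of the same population. It gives the rate, per revision opportunity, at which an agent using $i$ abandons it and selects $j$.\footnote{A constant that normalizes these rates to probabilities is absorbed into the revision rate $\lambda$.} We allow $j=i$.

\subsection{Passivity Tools for Convergence Analysis}
Several imitative protocols generate the replicator dynamics $\dot w_i=\lambda w_i\hat p_i$, where $\lambda$ is the revision rate \cite{sandholm}. For $u\in\X$, define the relative entropies
\[
H^k_u(w)=\textstyle\sum_{i\in I_k}u_i\ln(u_i/w_i),\qquad H_u=\sum_kH_u^k,
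\]
with $0\ln0=0$. The replicator dynamics satisfy $\frac{\mathrm d}{\mathrm dt}H_u(w)=\lambda(w-u)^Tp$. They are therefore \textit{passive} from $p$ to $w-u$, and their regret against $u$ is at most $H_u(w(0))/\lambda$; see \cite{aps}. They are also lossless, which is why they need not converge in contractive games.

The Smith dynamics are instead \textit{$\delta$-passive} \cite{fox,pms}. They satisfy $\int_0^T\dot w^T\dot p\dd t\ge-\lambda\beta$, where $\beta$ depends only on $w(0)$ and $p(0)$.

\subsection{Time Delays in Strategy Revision}
As in \cite{park}, a revising agent does not play until its transition is complete. Let $x_i(t)$ be the mass of \textit{active} agents using $i$, and let $y_i(t)$ be the mass in transition to $i$. The active masses, the shares, and the payoffs are
\[
M_k=x_{I_k},\qquad w_i=x_i/M_k\quad(i\in I_k),\qquad p=\F(w).
\]
Revision opportunities arise in matches among active agents, and each match gives one opportunity to each population. Their total rate in each population is
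\[
\nu(t)=\lambda(t)\textstyle\prod_{k=1}^NM_k(t).
\]
For $N=1$, this says that every active agent has a Poisson clock of rate $\lambda$. A transition in population $k$ lasts a random time with distribution $\kappa_k$ on $[0,\infty)$. For $j\in I_k$, the state equation is
\begin{equation}\label{eq:general}
\dot x_j(t)=\int_{[0,t]}\sum_{i\in I_k}(\nu w_i\rho_{ij})(t-s)\,\kappa_k(\mathrm ds)-\sum_{i\in I_k}(\nu w_j\rho_{ji})(t).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as}
\textbf{(a)} Initially no agent is in transition, and $x(0)\in\X$ has positive entries. \textbf{(b)} The distribution $\kappa_k$ applies to all transitions in population $k$, including those with $j=i$, and has finite mean $d_k$. \textbf{(c)} The rate $\lambda(t)$ is measurable, with $0<\lambda_{\min}\le\lambda(t)\le\lambda_{\max}<\infty$.
\end{assumption}

The main case of interest is a constant $\lambda$. Our statements apply to every positive, locally absolutely continuous solution of \eqref{eq:general}, so uniqueness of solutions is not needed.

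\begin{definition}[Arithmetic Distribution]
A distribution is \textit{arithmetic} if it is concentrated on $\{0,h,2h,\dots\}$ for some $h>0$. Otherwise it is \textit{non-arithmetic}, and its support generates a dense subgroup of $\mathbb R$.
\end{definition}

A deterministic delay, including zero delay, is arithmetic. Adding an arbitrarily small jitter with a density makes it non-arithmetic.

\noindent\rule{\columnwidth}{1pt}
\begin{problem}\label{prob}
Find one revision protocol under which $x(t)$ converges to a Nash equilibrium in every contractive game, at every fixed revision rate, however long the delays are.
\end{problem}
\noindent\rule{\columnwidth}{1pt}

\section{Strategy Revision Without Rate Tuning}\label{sec:protocol}
Fix continuous \textit{aspiration levels} $K_k(w,p)\ge\max_{i\in I_k}p_i$. They need only be defined for the payoff vectors that can occur. The following protocol is imitation driven by dissatisfaction \cite{bw,sandholm}.

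\noindent\rule{\columnwidth}{1pt}
\noindent\textbf{Algorithm 1:} An active agent using strategy $i\in I_k$ acts as follows.
\begin{enumerate}
\item It leaves the game at rate $K_k-p_i$ per revision opportunity.
\item On leaving, it samples one active agent of its population uniformly at random and selects that agent's strategy.
\item It returns with the selected strategy after the transition delay, even if the strategy is unchanged.
\end{enumerate}
That is, $\rho_{ij}(w,p)=(K_k-p_i)\,w_j$.

\noindent\rule{\columnwidth}{1pt}

We call $K_k=\max_{i\in I_k}p_i$ the \textit{best-payoff aspiration}. Another choice is a constant upper bound on the payoffs, for which an agent observes only its own payoff.

Let $\phi_k=\nu(K_k-\bar p_k)$ be the total departure rate of population $k$, and let $\bar\kappa_k(s)=\kappa_k((s,\infty))$. For $i\in I_k$, the model becomes
\begin{align}
\dot x_i(t)&=\int_{[0,t]}\phi_k(t-s)w_i(t-s)\,\kappa_k(\mathrm ds)-\nu w_i(K_k-p_i),\label{eq:x}\\
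y_i(t)&=\int_0^t\phi_k(t-s)w_i(t-s)\bar\kappa_k(s)\dd s.\label{eq:y}
\end{align}
For a bounded payoff trajectory, let $R>0$ be an upper bound on all the differences $K_k-p_i$, $i\in I_k$, and put $\Lambda=\lambda_{\max}R$.

\begin{lemma}\label{lem:basic}
Let $p(t)$ be bounded and measurable, and put $z=x+y$. Then $z(t)\in\X$, and for $i\in I_k$ and almost every $t$,
\begin{align}
\dot z_i&=\nu w_i\hat p_i,\label{eq:z}\\
M_k\dot w_i&=\nu w_i\hat p_i+e_i,\qquad e_i(t)=\int_{[0,t]}\phi_k(t-s)\big(w_i(t-s)-w_i(t)\big)\kappa_k(\mathrm ds).\label{eq:w}
\end{align}
Let $\eta(T)=\Lambda\max_k\int_T^\infty\bar\kappa_k(s)\dd s$, which tends to zero as $T\to\infty$. For all $J\subseteq I_k$ and $t,T\ge0$,
\begin{equation}\label{eq:zx}
z_J(t)\le e^{\Lambda T}x_J(t)+\eta(T).
\end{equation}
In particular, $M_k(t)\ge\mu$ for a constant $\mu>0$ that depends only on $\Lambda$ and the delay distributions.
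\end{lemma}

By \eqref{eq:w}, the delay adds to the replicator dynamics a pull toward the past shares.

\begin{remark}[Pair-dependent travel times]\label{rem:pad}
Suppose that traveling from $i$ to $j$ takes time $d_{ij}\le d_{\max}$, as in \cite{park}. Assumption~\ref{as}(b) can then be enforced locally. A revising agent draws a duration from, say, the uniform distribution on $[d_{\max},2d_{\max}]$, travels, and waits out the remainder. We make no claim for pair-dependent delays without such waiting.
\end{remark}

\begin{remark}[Unnormalized matrix games]\label{rem:matrix}
The simulations in \cite{park} use $N=1$ and $p=Ax=M_1Aw$. Under the best-payoff aspiration, this is the same as playing $\F(w)=Aw$ at the rate $\lambda M_1(t)$. By Lemma~\ref{lem:basic}, that rate satisfies Assumption~\ref{as}(c), so our results apply.
\end{remark}

\subsection{Passivity Under Time Delays}
We assign to each active agent the current relative entropy of its population. Each agent in transition keeps the value it had when it left. The total is
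\begin{equation}\label{eq:S}
\St_u(t)=\sum_{k=1}^N\Big(M_k(t)H_u^k(w(t))+\int_0^t\phi_k(t-s)H_u^k(w(t-s))\bar\kappa_k(s)\dd s\Big).
\end{equation}
An entropy functional with a term for material in transit also appears in the study of delayed chemical reaction networks \cite{liptak}.

\begin{theorem}\label{th:passive}
Under Algorithm~1, for every bounded measurable payoff trajectory and every $u\in\X$,
\begin{equation}\label{eq:id}
\dot\St_u=\nu\,(w-u)^Tp-\Di_u
\end{equation}
almost everywhere. Here, with $\psi(r)=r-1-\ln r$,
\[
\Di_u(t)=\sum_{k=1}^N\sum_{i\in I_k}u_i\int_{[0,t]}\phi_k(t-s)\,\psi\Big(\frac{w_i(t-s)}{w_i(t)}\Big)\kappa_k(\mathrm ds)\ge0 .
\]
Consequently,
\begin{equation}\label{eq:regret}
\int_0^T\nu\,(u-w)^Tp\dd t\le H_u(w(0))\qquad\forall T\ge0 .
\end{equation}
\end{theorem}

The regret accumulated over all matches thus obeys the same bound as without delay.

\subsection{Convergence Analysis}
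Our main result solves Problem~\ref{prob} for all non-arithmetic delays. It also shows that Algorithm~1 needs this condition.

\begin{theorem}\label{th:main}
Consider Algorithm~1 under Assumption~\ref{as}.

\textbf{(i)} Suppose that every $\kappa_k$ is non-arithmetic. In every continuous contractive game $\F$, the shares $w(t)$ converge to a point $u\in\NE$. Under the best-payoff aspiration, moreover,
\[
\lim_{t\to\infty}x(t)=u,\qquad\lim_{t\to\infty}y(t)=0 .
\]

\textbf{(ii)} Suppose that $N=1$ and $\kappa_1$ is arithmetic. In the zero-sum RPS game, for every positive non-equilibrium initial state, there is a constant rate $\lambda$ for which \eqref{eq:x} has a solution with periodic, nonconstant shares.
\end{theorem}

The difficulty in (i) lies at the boundary of $\X$. Imitation has rest points there that are not Nash equilibria, and $\Di_u$ does not see strategies outside the support of $u$. Orabona \cite{orabona} recently overcame the analogous difficulty for optimistic multiplicative weights in smooth saddle-point problems. We use two lemmas. The first turns finite dissipation into slow variation. The second says that a strategy can stay above average for a long time only if its mass, including the agents in transition, starts out small.

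\begin{lemma}\label{lem:slow}
Let $p=\F(w)$ for all large $t$, let $\kappa_k$ be non-arithmetic, and let $i\in I_k$ satisfy
\begin{equation}\label{eq:E}
\int_0^\infty\!\!\int\phi_k(t)\big(w_i(t+s)-w_i(t)\big)^2\kappa_k(\mathrm ds)\dd t<\infty .
\end{equation}
Then $\sup_{|h|\le L}|w_i(t+h)-w_i(t)|\to0$ as $t\to\infty$, for every $L>0$.
\end{lemma}

\begin{lemma}\label{lem:profit}
Suppose that $\hat p_j(t)\ge c>0$ on intervals $[\sigma_m,\sigma_m+L_m]$ with $L_m\to\infty$. Then $z_j(\sigma_m)\to0$.
\end{lemma}

We next bound the speed of convergence. Call an equilibrium $x^*$ with positive entries \textit{regular} if $\F$ is differentiable at $x^*$ and no nonzero $\xi\in T\X$ has $D\F(x^*)\xi$ orthogonal to $T\X$.

\begin{theorem}\label{th:speed}
Consider Algorithm~1 in a continuous contractive game.

\textbf{(i)} Let $\bar w(T)=\int_0^T\nu w\dd t\big/\int_0^T\nu\dd t$ and $H_0=\sum_k\max_{i\in I_k}\ln(1/w_i(0))$. The error in the equilibrium condition \eqref{eq:minty} satisfies
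\[
\max_{v\in\X}\,(v-\bar w(T))^T\F(v)\le\Big(\frac1{\lambda_{\min}}+R\sum_{k=1}^Nd_k\Big)\frac{H_0}{T}.
\]

\textbf{(ii)} Suppose also that $\F$ has a regular equilibrium $x^*$, that $\lambda(t)$ converges, and that every $\kappa_k$ is non-arithmetic with bounded support.
\begin{itemize}
\item[(a)] Under the best-payoff aspiration, $\|x(t)-x^*\|+\|y(t)\|=O(1/t)$.
\item[(b)] If $N=1$ and $K_1$ is a constant larger than all payoffs, then $w(t)\to x^*$ exponentially.
\end{itemize}
The constants in (ii) may depend on the solution.
\end{theorem}

Payoffs that depend on absolute masses can be handled by keeping a prescribed fraction of the population in transition. No Lipschitz constant is needed, but that fraction does not vanish.

\begin{corollary}\label{cor:mass}
Let $N=1$ and $p=\mathcal G(x)$, where $\mathcal G$ is continuous on $\{x\in\mathbb R^n_+\mid\mathbf 1^Tx\le1\}$. Let $\epsilon\in(0,1)$ be such that $w\mapsto\mathcal G((1-\epsilon)w)$ is contractive. Let $\kappa_1$ be non-arithmetic with bounded support, let $K_1$ be a constant larger than all payoffs, and set $\lambda=\epsilon/\big(d_1M_1(K_1-\bar p_1)\big)$. Then $x(t)$ converges to a state of mass $1-\epsilon$ at which every strategy in use has maximal payoff.
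\end{corollary}

\subsection{Necessity of Payoff-Blind Imitation}
One might expect agents to do better by choosing their destinations according to the payoffs. We show that any aggregate bias of this kind destroys passivity. Let $N=1$ and $n\ge2$, and let $\rho$ be any locally Lipschitz protocol on $\X\times\mathbb R^n$. Define its inflow $g$ and its \textit{destination bias} $B$ by
\[
g_j(w,p)=\textstyle\sum_iw_i\rho_{ij}(w,p),\qquad B(w,p)=g(w,p)-\big(\mathbf 1^Tg(w,p)\big)w .
\]
Thus $B=0$ means that the selected strategies are distributed as the current shares.

\begin{theorem}\label{th:converse}
Consider \eqref{eq:general} with $N=1$, a deterministic delay $d>0$, constant rates $\lambda$, and a fixed positive initial state $w^0$.

\textbf{(i)} Suppose that \eqref{eq:regret} holds with $u=w^0$ for all $\lambda>0$ and all bounded measurable payoff trajectories. Then $B(w^0,p)=0$ for all $p$.

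\textbf{(ii)} Suppose that there is a constant $\beta$ with $\int_0^T\dot w^T\dot p\dd t\ge-\lambda\beta$ for all $\lambda,T>0$ and all smooth payoff trajectories with $p(0)=0$. Then $B(w^0,p)$ does not depend on $p$.
\end{theorem}

\begin{remark}[Uniqueness among replicator protocols]
Suppose that a protocol generates the replicator dynamics without delay and satisfies the hypothesis of (i) at all positive states. Its inflow is $g=(\mathbf 1^Tg)w$. Its outflow from $i$ is therefore $g_i-w_i\hat p_i=w_i(K_1-p_i)$, where $K_1=\bar p_1+\mathbf 1^Tg$. Outflows are nonnegative, so $K_1\ge\max_ip_i$. The protocol thus has exactly the state equation \eqref{eq:x} of Algorithm~1.
\end{remark}

\begin{remark}[Loss of $\delta$-passivity]
A protocol is Nash stationary if its delay-free dynamics are at rest exactly when $w$ is a best response to $p$. No such protocol, the Smith protocol included, satisfies the hypothesis of (ii) at all positive states. Otherwise, by continuity, $B$ would be independent of $p$ at the vertex $w=(1,0,\dots,0)$. At that vertex, $\lambda B_j$ is the delay-free velocity $\dot w_j$ for each $j\ne1$. Nash stationarity requires these velocities to vanish at $p=0$, and requires one of them to be nonzero when $p_2>p_1$.
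\end{remark}

\section{Illustrative Example}\label{sec:example}
We illustrate the mechanism by linearization in Example~\ref{ex:rps}, with $a=b=1$ and constant $\lambda$. Fix $K>1$. We compare Algorithm~1, $\rho_{ij}=(K-p_i)w_j$, with imitation of success, $\rho_{ij}=w_j(K+p_j)$. Without delay, both generate the replicator dynamics and have the same closed orbits.

Since $\bar p_1=0$, both protocols have departure rate $\lambda KM_1$. For a delay distribution $\kappa$ with mean $d$, both have a stationary regime with equal shares and $M_1=1/(1+\lambda Kd)$. Let $\tilde\kappa$ be the Laplace transform of $\kappa$. The eigenvalues of $A/3$ on $T\X$ are $\pm\mathrm i/\sqrt3$, so the characteristic equations for the shares are
\begin{align}
\zeta+\lambda K\big(1-\tilde\kappa(\zeta)\big)&=\pm\mathrm i\lambda/\sqrt3 &&\text{(Algorithm 1)},\label{eq:char1}\\
\zeta+\lambda K\big(1-\tilde\kappa(\zeta)\big)&=\pm\mathrm i\lambda\,\tilde\kappa(\zeta)/\sqrt3&&\text{(imitation of success)}.\label{eq:char2}
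\end{align}

If $\operatorname{Re}\zeta\ge0$, then $|\tilde\kappa(\zeta)|\le1$. A root of \eqref{eq:char1} in this half-plane must therefore satisfy $\tilde\kappa(\zeta)=1$ and $\zeta=\pm\mathrm i\lambda/\sqrt3$. This requires $\kappa$ to be arithmetic and in resonance with the cycle, in agreement with Theorem~\ref{th:main}.

For exponentially distributed delays, \eqref{eq:char2} reads $d\zeta^2+c\zeta\mp\mathrm i\lambda/\sqrt3=0$, where $c=1+\lambda Kd$. Since $\operatorname{Re}\sqrt{c^2+\mathrm i\theta}>c$ for real $\theta\ne0$, this equation has a root with positive real part for all $\lambda,d>0$. The same delay thus stabilizes one protocol and destabilizes the other.

\section{Conclusions}\label{sec:conclusions}
We have shown that transition delays do not force a population to lower its revision rate. When payoffs depend on the shares of active agents and the delays do not depend on the strategies, it suffices to let payoffs determine who leaves and to let imitation determine where they go. The resulting dynamics are passive. From a positive initial state they converge in every continuous contractive game, provided that the delay distributions are non-arithmetic with finite means.

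Three questions remain open. The first is whether some protocol gives the same guarantee for pair-dependent delays without the waiting of Remark~\ref{rem:pad}. The second is whether, at a fixed rate, the fraction in transition in Corollary~\ref{cor:mass} can be made to vanish. The third concerns finite populations, where pure imitation can lose a strategy by chance.

\appendix
\subsection{Proof of Lemma~\ref{lem:basic}}
For a locally bounded measurable function $f$, Fubini's theorem gives
\begin{equation}\label{eq:conv}
\int_0^tf(t-s)\bar\kappa_k(s)\dd s=\int_0^t\Big(f(\tau)-\int_{[0,\tau]}f(\tau-s)\kappa_k(\mathrm ds)\Big)\dd\tau .
\end{equation}
Apply this to $f=\phi_kw_i$ and add \eqref{eq:x}. We get $\dot z_i=\phi_kw_i-\nu w_i(K_k-p_i)=\nu w_i\hat p_i$. These derivatives sum to zero over $I_k$. Hence $z\in\X$, and
\[
M_k\le1,\qquad\nu\le\lambda_{\max}M_k,\qquad\phi_k\le\Lambda M_k .
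\]
Summing \eqref{eq:x} over $I_k$ gives
\begin{equation}\label{eq:M}
\dot M_k(t)=\int_{[0,t]}\phi_k(t-s)\kappa_k(\mathrm ds)-\phi_k(t).
\end{equation}
Then \eqref{eq:w} follows from $M_k\dot w_i=\dot x_i-w_i\dot M_k$.

By \eqref{eq:x}, $\dot x_i\ge-\Lambda x_i$, so $x_J(t-s)\le e^{\Lambda s}x_J(t)$. Also $\phi_kw_J\le\Lambda x_J\le\Lambda$. Splitting the integral \eqref{eq:y} at $s=T$ gives
\[
y_J(t)\le(e^{\Lambda T}-1)x_J(t)+\eta(T),
\]
which is \eqref{eq:zx}. Finally, take $J=I_k$ and choose $T$ with $\eta(T)\le1/2$. This gives $M_k\ge e^{-\Lambda T}/2=:\mu$. \done

Below we use two consequences: $\nu\ge\nu_0:=\lambda_{\min}\mu^N>0$, and $w$ is globally Lipschitz in time by \eqref{eq:w}.

\subsection{Proof of Theorem~\ref{th:passive}}
Fix $k$. Write $H(t)=H_u^k(w(t))$ and $r_i=w_i(t-s)/w_i(t)$. Since $\sum_{i\in I_k}u_i\ln r_i=H(t)-H(t-s)$, we have
\[
\sum_{i\in I_k}u_i(r_i-1)=\sum_{i\in I_k}u_i\psi(r_i)+H(t)-H(t-s).
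\]
Multiply \eqref{eq:w} by $-u_i/w_i$ and sum over $I_k$ to obtain
\[
M_k\dot H=-\nu\sum_{i\in I_k}u_i\hat p_i-\int_{[0,t]}\phi_k(t-s)\Big(\sum_{i\in I_k}u_i\psi(r_i)+H(t)-H(t-s)\Big)\kappa_k(\mathrm ds).
\]
By \eqref{eq:M}, and by \eqref{eq:conv} with $f=\phi_kH$,
\[
\dot M_kH+\frac{\mathrm d}{\mathrm dt}\int_0^t(\phi_kH)(t-s)\bar\kappa_k(s)\dd s=\int_{[0,t]}\phi_k(t-s)\big(H(t)-H(t-s)\big)\kappa_k(\mathrm ds).
\]
Add the last two identities and sum over $k$. Since $-u^T\hat p=(w-u)^Tp$, this gives \eqref{eq:id}. The bound \eqref{eq:regret} follows from $\St_u\ge0$ and $\St_u(0)=H_u(w(0))$. \done

We record an estimate for later use. The second derivative of $-\ln$ is at least one on $(0,1]$, so $\psi(a/b)\ge(a-b)^2/2$ for $a,b\in(0,1]$. With the Cauchy--Schwarz inequality, this gives, for $i\in I_k$,
\begin{equation}\label{eq:D}
\Di_u(t)\ge\frac{u_i}2\int_{[0,t]}\phi_k(t-s)\big(w_i(t-s)-w_i(t)\big)^2\kappa_k(\mathrm ds)\ge\frac{u_i}{2\Lambda}\,e_i(t)^2 .
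\end{equation}

\subsection{Proof of Lemma~\ref{lem:slow}}
By the Arzel\`a--Ascoli theorem, it suffices to prove the following: if $t_m\to\infty$ and $w(t_m+\cdot)\to\omega$ locally uniformly on $\mathbb R$, then $\omega_i$ is constant. Put
\[
\gamma(\tau)=\max_{j\in I_k}\hat\F_j(\omega(\tau))\ge0 .
\]

We have $\phi_k\ge\nu_0\max_{j\in I_k}\hat p_j$. The tails of the integral \eqref{eq:E} tend to zero, so Fatou's lemma and continuity give
\begin{equation}\label{eq:period}
\gamma(\tau)\big(\omega_i(\tau+s)-\omega_i(\tau)\big)=0\qquad\forall\tau\in\mathbb R,\ s\in\operatorname{supp}\kappa_k .
\end{equation}
Since $\sum_{j\in I_k}w_j\hat p_j=0$, we have $|w_i\hat p_i|\le\max_{j\in I_k}\hat p_j$. By \eqref{eq:E} and the Cauchy--Schwarz inequality, $e_i$ is square integrable. Passing to the limit in the integrated form of \eqref{eq:w} therefore gives $|\dot\omega_i|\le\lambda_{\max}\gamma$ almost everywhere.

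Fix $s\in\operatorname{supp}\kappa_k$. Almost everywhere on $\{\gamma=0\}$ we have $\dot\omega_i=0$. Almost everywhere on the open set $\{\gamma>0\}$ we have $\dot\omega_i(\tau+s)=\dot\omega_i(\tau)$, by \eqref{eq:period}. Hence the bounded functions $f^\pm=[\pm\dot\omega_i]_+$ satisfy
\begin{equation}\label{eq:mono}
f^\pm(\tau+s)\ge f^\pm(\tau)\quad\text{for almost every }\tau .
\end{equation}
By iteration, \eqref{eq:mono} holds for every finite sum $s$ of points of the support, including the empty sum. For two such sums $s$ and $s'$,
\[
f^+(\tau-s)f^-(\tau-s')\le f^+(\tau)f^-(\tau)=0\quad\text{for almost every }\tau .
\]
Thus, for each $L$, the continuous function $h\mapsto\int_{-L}^Lf^+(\tau)f^-(\tau+h)\dd\tau$ vanishes at all points $h=s-s'$. These points are dense because $\kappa_k$ is non-arithmetic, so the function vanishes identically. Integrating over $h$ shows that $f^+=0$ almost everywhere or $f^-=0$ almost everywhere.

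So $\omega_i$ is monotone and bounded, and $|\dot\omega_i|$ is integrable on $\mathbb R$. Take $s>0$ in the support. By \eqref{eq:mono}, the integrals of $|\dot\omega_i|$ over $[ls,(l+1)s]$ are nondecreasing in $l\in\mathbb Z$. They are also summable, so they all vanish. \done

\subsection{Proof of Lemma~\ref{lem:profit}}
By \eqref{eq:z}, $z_j$ is nondecreasing on $[\sigma_m,\sigma_m+L_m]$. On this interval, $w_j\ge x_j$ and \eqref{eq:zx} give, for every $T$,
\[
\dot z_j\ge\nu_0c\,x_j\ge\nu_0c\,e^{-\Lambda T}\big(z_j(\sigma_m)-\eta(T)\big).
\]
Since $z_j$ increases by at most one, $z_j(\sigma_m)\le\eta(T)+e^{\Lambda T}/(\nu_0cL_m)$. Let $m\to\infty$ and then $T\to\infty$. \done

\subsection{Proof of Theorem~\ref{th:main}}
\textbf{Part (i).} For use in Corollary~\ref{cor:mass}, we assume only that $p$ is bounded and that $p=\F(w)$ for $t\ge t_0$.

\textit{Step 1: Equilibrium strategies persist and vary slowly.} Since $\NE$ is convex, there is $x^*\in\NE$ whose support $\mathbb S$ contains the support of every equilibrium. By \eqref{eq:minty} and \eqref{eq:id}, $\dot\St_{x^*}\le-\Di_{x^*}$ for $t\ge t_0$. So $\St_{x^*}$ is bounded and $\Di_{x^*}$ is integrable. As $\St_{x^*}\ge\mu H_{x^*}(w)$, we obtain
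\begin{equation}\label{eq:persist}
\inf_{t\ge0}w_i(t)>0\qquad\forall i\in\mathbb S .
\end{equation}
By \eqref{eq:D} and Tonelli's theorem, \eqref{eq:E} holds for all $i\in\mathbb S$. Lemma~\ref{lem:slow} therefore applies to these strategies.

\textit{Step 2: Choice of a limit point.} For $v\in\X$, contractivity and \eqref{eq:id} give
\begin{equation}\label{eq:avg}
\int_{t_0}^T\nu\,(v-w)^T\F(v)\dd t\le\int_{t_0}^T\nu\,(v-w)^T\F(w)\dd t\le\St_v(t_0).
\end{equation}
By \eqref{eq:minty} and $\nu\ge\nu_0$, every limit point of the $\nu$-weighted time averages of $w$ is an equilibrium, and hence is supported in $\mathbb S$. It follows that $\liminf_{t\to\infty}\sum_{j\notin\mathbb S}w_j(t)=0$. Choose $t_m\to\infty$ such that $w(t_m)\to u$, with $u$ supported in $\mathbb S$.

Put $\ell(v)=\sum_{i\in\mathbb S}|v_i-u_i|$. Every $v\in\X$ satisfies $\sum_{j\notin\mathbb S}v_j\le\ell(v)$, so $\|v-u\|\le2\ell(v)$. Step 1 now shows that $w(t_m-s)\to u$ for each fixed $s\ge0$. By \eqref{eq:persist}, $H_u(w(t))$ is bounded. Since $\phi_k\le\Lambda$ and $\bar\kappa_k$ is integrable, dominated convergence in \eqref{eq:S} gives
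\begin{equation}\label{eq:small}
\St_u(t_m)\to0 .
\end{equation}

\textit{Step 3: The trajectory converges to $u$.} We do not yet know that $u$ is an equilibrium, so $\St_u$ might increase. Let $J=\{j\mid\hat\F_j(u)>0\}$, which may be empty.

Suppose that $w(t)$ does not converge to $u$. Choose $\delta$ with $0<\delta<\limsup_{t\to\infty}\ell(w(t))$, small enough that
\[
\ell(v)\le2\delta\implies\hat\F_j(v)\ge\hat\F_j(u)/2\qquad\forall j\in J .
\]
For large $m$, let $\sigma_m$ be the first time after $t_m$ at which $\ell(w)=\delta$. By Step 1, there are $L_m\to\infty$ such that $\ell(w)\le2\delta$ on $[t_m,\sigma_m+L_m]$. Lemma~\ref{lem:profit} then gives $z_J(\sigma_m)\to0$.

On $[t_m,\sigma_m]$, we use \eqref{eq:id}, contractivity, and \eqref{eq:z} to get
\[
\dot\St_u\le\nu\,(w-u)^T\F(u)=\nu\sum_{j=1}^nw_j\hat\F_j(u)\le2\nu\sum_{j\in J}w_j\hat\F_j(w)=2\dot z_J .
\]
With \eqref{eq:small}, this yields
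\[
\mu H_u(w(\sigma_m))\le\St_u(\sigma_m)\le\St_u(t_m)+2z_J(\sigma_m)\to0 .
\]
By Pinsker's inequality, $w(\sigma_m)\to u$. This contradicts $\ell(w(\sigma_m))=\delta$. Hence $w(t)\to u$.

\textit{Step 4: The limit is an equilibrium.} If $j\in J$, then $\hat p_j$ is bounded below by a positive constant on some interval $[\sigma,\infty)$. Lemma~\ref{lem:profit}, with $\sigma_m=\sigma$, gives $z_j(\sigma)=0$. But $z_j(\sigma)\ge x_j(0)e^{-\Lambda\sigma}>0$. So $J$ is empty and $u\in\NE$.

Under the best-payoff aspiration, $\phi_k=\nu\max_{j\in I_k}\hat\F_j(w)\to0$. Dominated convergence in \eqref{eq:y} gives $y\to0$. Hence $M_k\to1$ and $x\to u$.

\textbf{Part (ii).} Let $\kappa_1$ be concentrated on multiples of $h$. In the zero-sum RPS game, the replicator dynamics conserve $w_1w_2w_3$, and every positive non-equilibrium orbit is periodic. Let $P$ be the period of the orbit through $x(0)$ at unit rate. Set $\lambda=P/h$, and let $w(t)$ be this orbit traversed at rate $\lambda$. It has period $h$.

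Let $M_1$ solve the linear equation \eqref{eq:M}, with $\phi_1=\lambda M_1(K_1-\bar p_1)$ evaluated along $w(t)$ and $M_1(0)=1$. This solution is positive. Put $x=M_1w$. Then
\[
\dot x_i=\dot M_1w_i+\nu w_i\hat p_i=w_i(t)\int_{[0,t]}\phi_1(t-s)\kappa_1(\mathrm ds)-\nu w_i(K_1-p_i).
\]
Since $w(t-s)=w(t)$ for all $s\in\operatorname{supp}\kappa_1$, this is \eqref{eq:x}. \done

\subsection{Proof of Theorem~\ref{th:speed}}
\textbf{Part (i).} By \eqref{eq:y}, $1-M_k(t)=\int_0^t\phi_k(t-s)\bar\kappa_k(s)\dd s$. Since $\phi_k\le R\nu$, we get $\int_0^T(1-M_k)\dd t\le Rd_k\int_0^T\nu\dd t$. Using $\prod_kM_k\ge1-\sum_k(1-M_k)$, we obtain
\[
\frac1{\lambda_{\min}}\int_0^T\nu\dd t\ge T-R\sum_kd_k\int_0^T\nu\dd t .
\]
Combine this with \eqref{eq:avg}, where $t_0=0$ and $\St_v(0)\le H_0$.

\textbf{Part (ii).} Below, $c$ and $C$ denote positive constants that may change from line to line. Put $V_i(w)=w_i\hat\F_i(w)$. Then $V(x^*)=0$, and $V$ is differentiable at $x^*$. Its derivative $\mathcal L:T\X\to T\X$ is
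\[
(\mathcal L\xi)_i=x_i^*\Big((D\F(x^*)\xi)_i-\sum_{j\in I_k}x_j^*(D\F(x^*)\xi)_j\Big),\qquad i\in I_k .
\]
By regularity, $\mathcal L$ is injective, so $x^*$ is an isolated zero of $V$. Every equilibrium is a zero of $V$, and $\NE$ is convex. Hence $\NE=\{x^*\}$.

By Theorem~\ref{th:main}, $r(t):=\|w(t)-x^*\|\to0$. In both cases (a) and (b), $\nu/M_k\to\lambda_\infty:=\lim_t\lambda(t)$. Write $\St=\St_{x^*}$, which is nonincreasing. Let $\bar d$ bound all delays, and put $T=\bar d+1$. Set $\alpha=3$ in case (a) and $\alpha=2$ in case (b). We claim that, for all large $t$,
\begin{equation}\label{eq:drop}
\St(t)-\St(t+T)\ge c\,r(t)^\alpha .
\end{equation}

Suppose not. Then there are $t_m\to\infty$ with $r_m:=r(t_m)>0$ and
\begin{equation}\label{eq:contra}
\int_{t_m}^{t_m+T}\Di_{x^*}\dd t=o(r_m^\alpha).
\end{equation}
Put $\xi^m(\tau)=(w(t_m+\tau)-x^*)/r_m$ on $[0,T]$. By \eqref{eq:D} and \eqref{eq:contra}, $\int_{t_m}^{t_m+T}|e_i|\dd t=o(r_m)$ for all $i$. Since $\|V(w)\|\le C\|w-x^*\|$, equation \eqref{eq:w} and Gronwall's inequality show that the $\xi^m$ are uniformly bounded. Therefore, uniformly on $[0,T]$,
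\[
\xi^m(\tau)=\xi^m(0)+\lambda_\infty\int_0^\tau\mathcal L\xi^m(\tau')\dd\tau'+o(1).
\]
Along a subsequence, $\xi^m$ converges uniformly to $\xi(\tau)=e^{\lambda_\infty\mathcal L\tau}\xi(0)$, where $\|\xi(0)\|=1$.

The vector $\dot\xi(0)\in T\X$ is nonzero, so $\dot\xi_i(0)>0$ for some $i$, say $i\in I_k$. Hence there is $\tau_0\in(0,1]$ such that $\hat\F_i(w)\ge V_i(w)\ge cr_m$ on $[t_m,t_m+\tau_0]$ for large $m$. On this interval $\phi_k\ge\nu_0\hat\F_i(w)\ge cr_m$, and in case (b) we also have $\phi_k\ge c$. So $\phi_k\ge cr_m^{\alpha-2}$ in both cases. The first inequality in \eqref{eq:D} gives
\[
\int_{t_m}^{t_m+T}\Di_{x^*}\dd t\ge c\,r_m^\alpha\int_0^{\tau_0}\!\!\int\big(\xi^m_i(\tau+s)-\xi^m_i(\tau)\big)^2\kappa_k(\mathrm ds)\dd\tau .
\]
By \eqref{eq:contra}, $\xi_i(\tau+s)=\xi_i(\tau)$ for $\tau\in[0,\tau_0]$ and $s\in\operatorname{supp}\kappa_k$. By analyticity, this holds for all real $\tau$. The periods of $\xi_i$ are then dense, so $\xi_i$ is constant. This contradicts $\dot\xi_i(0)>0$ and proves \eqref{eq:drop}.

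By \eqref{eq:persist}, $H_{x^*}(w(t))\le Cr(t)^2$, so $\St(t)\le C\max_{[t-\bar d,t]}r^2$. With \eqref{eq:drop} and the monotonicity of $\St$, this gives, for large $t$,
\[
\St(t+T)^{\alpha/2}\le C\big(\St(t-\bar d)-\St(t+T)\big).
\]
For a large $t_*$, the numbers $s_m=\St(t_*+m(T+\bar d))$ thus satisfy $s_{m+1}^{\alpha/2}\le C(s_m-s_{m+1})$. We may assume that they are all positive.

For $\alpha=2$, they decay geometrically. For $\alpha=3$, we bound the increment $s_{m+1}^{-1/2}-s_m^{-1/2}$ from below. If $s_{m+1}\ge s_m/4$, it is at least $(s_m-s_{m+1})/(2s_m^{3/2})\ge1/(16C)$. Otherwise it is at least $s_0^{-1/2}$. Hence $s_m=O(m^{-2})$.

Pinsker's inequality gives $r^2\le C\St$, which proves the stated rates for $w$. In case (a), $\phi_k\le Cr$, so $y$ and $1-M_k$ are also $O(1/t)$. \done

\subsection{Proof of Corollary~\ref{cor:mass}}
The choice of $\lambda$ gives $\phi_1\equiv\epsilon/d_1$. By \eqref{eq:y},
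\[
M_1(t)=1-\frac{\epsilon}{d_1}\int_0^t\bar\kappa_1(s)\dd s\in[1-\epsilon,1].
\]
So $\lambda$ satisfies Assumption~\ref{as}(c). Once $t$ exceeds the largest delay, $M_1=1-\epsilon$ and $p=\mathcal G((1-\epsilon)w)$. The proof of Theorem~\ref{th:main}(i) applies to this contractive game. \done

\subsection{Proof of Theorem~\ref{th:converse}}
Let $f_j(p)=w_j^0\sum_i\rho_{ji}(w^0,p)$ be the outflow at $w^0$. Put $U(p)=(\mathbf 1^Tf(p))w^0-f(p)$, and abbreviate $B(p)=B(w^0,p)$. Fix $T$ and a bounded payoff trajectory. As $\lambda\to0$, \eqref{eq:general} gives $x=w^0+O(\lambda)$ on $[0,T]$. Since $M_1\dot w=\dot x-(\mathbf 1^T\dot x)w$, we have, uniformly for almost every $t\in[0,T]$,
\begin{equation}\label{eq:expand}
\dot w(t)=\lambda\big(U(p(t))+B(p(t-d))\,1_{\{t\ge d\}}\big)+O(\lambda^2).
\end{equation}

\textbf{Part (i).} The hypothesis reads $\int_0^T\nu(w-w^0)^Tp\dd t\ge0$. Divide by $\lambda^2$ and let $\lambda\to0$ to obtain
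\[
Q:=\int_0^Tp(t)^T\Big(\int_0^tU(p(s))\dd s+\int_0^{[t-d]_+}B(p(s))\dd s\Big)\dd t\ge0 .
\]
First let $p=0$ before time $t$ and $p=v$ afterward. Dividing by $T-t$ and letting $T\downarrow t$ gives $v^T\big(tU(0)+[t-d]_+B(0)\big)\ge0$ for all $v$ and $t$. Hence $U(0)=B(0)=0$.

Next take any $v_1,v_3\in\mathbb R^n$ and put $v_2=-v_1-v_3$. Divide time into slots of length $h=d/3$. For the payoff sequence $(v_1,0,v_2,0,v_3)$, with $T=5h$,
\[
Q/h^2=\tfrac12\sum_lv_l^TU(v_l)+\sum_{l<m}v_m^TU(v_l)+v_3^TB(v_1).
\]
For the sequence $(v_3,v_2,v_1)$, with $T=3h$, no agent has yet returned, and
\[
Q/h^2=\tfrac12\sum_lv_l^TU(v_l)+\sum_{l>m}v_m^TU(v_l).
\]
Both quantities are nonnegative. Since $v_1+v_2+v_3=0$, their sum is $v_3^TB(v_1)$. As $v_1$ and $v_3$ are arbitrary, $B\equiv0$.

\textbf{Part (ii).} Divide the hypothesis by $\lambda$ and use \eqref{eq:expand} to obtain
\begin{equation}\label{eq:delta}
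\int_0^T\dot p(t)^T\big(U(p(t))+B(p(t-d))\,1_{\{t\ge d\}}\big)\dd t\ge-\beta .
\end{equation}
Take vectors $v_1,v_2$ and smooth functions $\chi_1,\chi_2$ with compact support in $(0,d)$. Let $p(t)=\chi_1(t)v_1+\chi_2(t-d)v_2$ on $[0,3d]$, and extend $p$ periodically.

During each pulse, $p$ moves along a line and returns to zero, so the terms containing $U$ integrate to zero. During the first pulse of each period, the factor containing $B$ is constant, so it contributes zero as well. Each period therefore contributes the same amount
\[
Q'=\int_0^d\dot\chi_2(t)\,v_2^TB(\chi_1(t)v_1)\dd t .
\]
Applying \eqref{eq:delta} over arbitrarily many periods gives $Q'\ge0$. Replacing $v_2$ by $-v_2$ gives $Q'=0$. Since $\chi_2$ and $v_2$ are arbitrary, the continuous function $B(\chi_1(t)v_1)$ is constant on $(0,d)$. Choosing $\chi_1$ to attain the value one gives $B(v_1)=B(0)$. \done

\end{document}
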